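# The Price of Importance Sampling in Non-Euclidean Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling for stochastic mirror descent draws an example with probability proportional to the dual norm of its gradient, or to its Lipschitz constant. This choice minimizes the usual convergence bound in every norm, so it appears to be no worse than uniform sampling. We ask how much slower it can actually be. For Lipschitz losses of linear predictors on large data sets, we answer this question in every norm, up to absolute constants. The worst slowdown in minimax iteration complexity is the product $T_2C_2$ of the Gaussian type-2 and cotype-2 constants of the dual norm. It stays bounded only for norms within a bounded factor of a Euclidean norm, it is $\Omega(\sqrt d)$ for the $\ell_1$ ball, and it can be almost $d$. We then allow sampling proportional to an arbitrary score of the feature vector, determine its worst-case loss against the best distribution, and characterize the best score. A suitable Euclidean norm is always as good a score as the dual norm, up to a constant. The best score is again a norm, and it can be almost quadratically better than both.

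## 1 Introduction

Zhao and Zhang [1] analyzed proximal stochastic mirror descent with non-uniform sampling in a general norm. If the $i$-th loss is $L_i$-Lipschitz and is drawn with probability $p_i$, their iteration bound is proportional to $n^{-2}\sum_iL_i^2/p_i$. The minimizer is $p_i\propto L_i$, and it improves the bound for uniform sampling by the factor
$$\rho=\frac{n\sum_iL_i^2}{(\sum_iL_i)^2}\ge1.$$
This argument compares two upper bounds. It leaves open whether importance sampling can need more iterations than uniform sampling, even when every $L_i$ equals the true gradient norm. In this paper we show that it can, and we find by how much.

For sampling proportional to the Lipschitz constants, the answer is governed by $\kappa_*=T_2C_2$, the constant in Kwapień's characterization of Hilbert space. Consider the data sets whose predicted speedup is at least $\rho$. The largest ratio of the complexity of importance sampling to that of uniform sampling is
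$$\Theta\left(\min\left\{\kappa_*/\sqrt\rho,\ \kappa_*^2/\rho\right\}\right).$$
So the worst slowdown is $\Theta(\kappa_*)$, and a predicted speedup guarantees a real one only when it reaches the order $\kappa_*^2$. The lower bound holds for every method that uses these samples, whatever its mirror map, step sizes or gradient estimator. For sampling proportional to the smoothness constants, the worst slowdown is $\Theta(\kappa_*^2)$.

For sampling proportional to a general score $s(x_i)$, we measure the loss against the best distribution for the data set. We determine this price for every function $s$. We then show that the least possible price is, up to a constant, the best constant in an inequality that compares the rows and columns of an array of vectors. This invariant is not determined by type, cotype and distance to Euclidean space.

Section 2 discusses earlier work and Section 3 collects definitions. Section 4 proves the results, and Section 5 evaluates them for several constraint sets. Section 6 concludes.

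## 2 Related Work

Sampling by Lipschitz or smoothness constants was studied in [1] and, for the Euclidean norm, by Needell, Srebro and Ward [2]. Later work computes gradient norms in parallel [3], learns them online [4, 5], or accounts for the cost of each example [6]. These papers judge a distribution by the second moment of the norm of the stochastic gradient. We determine how far that criterion can be from the true complexity.

Other criteria are known to favor other distributions. Achlioptas, Karnin and Liberty [7] improve on magnitude sampling of matrix entries when error is measured in the spectral norm. Beh and Morio [8] show that, for convex criteria of the error covariance, the optimal density is proportional to a problem-dependent Euclidean norm of the integrand. These are the closest results that we know. Neither characterizes the worst-case loss of a fixed score in a general norm, or the best such score.

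Gaussian widths govern mean estimation in general norms [9] and experimental design for linear bandits [10, 11]. Our Theorems 1 and 2 are statements of this kind and serve as tools. The upper bound could also be obtained for weighted empirical risk minimization from Rademacher complexity [12]. Our first-order version combines dual averaging [13] with random playout [14] and stochastic smoothing [15]. The lower bound is analogous to the fixed-design bound of Maiti, Xu and Jamieson [11], but it must handle a finite sum with fixed binary labels.

Banach space geometry is known to control the worst-case rates of mirror descent [16]. Here it controls the comparison between sampling rules. We use Kwapień's theorem [17], and the separation argument in Theorem 6 is in the spirit of the classical factorization proofs in [18].

## 3 Preliminaries

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, with unit ball $W$ and dual norm $\|\cdot\|_*$. The letters $g_1,g_2,\dots$ denote independent standard normal variables.

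**Definition 1.** For $\Sigma\succeq0$, let $\gamma(\Sigma)=(\mathbb E\|G\|_*^2)^{1/2}$, where $G\sim N(0,\Sigma)$.

For example, $\gamma(xx^\top)=\|x\|_*$, and $\gamma(\Sigma)^2=\operatorname{tr}\Sigma$ for the norm $\|\cdot\|_2$. The function $\gamma$ is continuous, and $\gamma(c\Sigma)=\sqrt c\,\gamma(\Sigma)$.

**Proposition 1.**

(a) If $\Sigma\preceq\Sigma'$ then $\gamma(\Sigma)\le\gamma(\Sigma')$. For all $\Sigma,\Sigma'\succeq0$, $\gamma(\Sigma+\Sigma')\le\gamma(\Sigma)+\gamma(\Sigma')$.

(b) We have $\max_{w\in W}w^\top\Sigma w\le\gamma(\Sigma)^2$ and $\mathbb E\|G\|_*\ge\gamma(\Sigma)/2$.

(c) If the $\xi_j$ are independent and centered with $|\xi_j|\le b$, then $\mathbb E\|\sum_j\xi_ja_j\|_*\le b\sqrt{\pi/2}\;\gamma(\sum_ja_ja_j^\top)$.

These facts are standard, and the Appendix gives a proof.

**Definition 2.** A *score* is any function $s:\mathbb R^d\setminus\{0\}\to(0,\infty)$. Write $\hat x=x/s(x)$, and let $\mathcal C_s$ be the convex hull of the matrices $\hat x\hat x^\top$. Define
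$$\beta_+(s)=\sup_{\mathcal C_s}\gamma,\qquad\beta_-(s)=\inf_{\mathcal C_s}\gamma,\qquad\kappa(s)=\frac{\beta_+(s)}{\beta_-(s)}\in[1,\infty].$$

Thus, for all weights $c_j\ge0$,
$$\beta_-\Big(\sum_jc_j\Big)^{1/2}\le\gamma\Big(\sum_jc_j\hat x_j\hat x_j^\top\Big)\le\beta_+\Big(\sum_jc_j\Big)^{1/2}.\tag{1}$$
When $s$ is a norm, $\beta_\pm$ are the best constants in
$$\beta_-^2\sum_js(a_j)^2\le\mathbb E\Big\|\sum_jg_ja_j\Big\|_*^2\le\beta_+^2\sum_js(a_j)^2.\tag{2}$$

**Definition 3.** For $s=\|\cdot\|_*$, the numbers $T_2=\beta_+$ and $C_2=1/\beta_-$ are the Gaussian *type-2* and *cotype-2 constants*. We write $\kappa_*=T_2C_2$.

**Definition 4.** The *Banach–Mazur distance* $D$ is the least number for which some Euclidean norm $|x|=(x^\top Qx)^{1/2}$ satisfies $|x|\le\|x\|_*\le D|x|$ for all $x$.

For a Euclidean score, $\beta_+$ and $\beta_-$ are the largest and smallest values of $\|x\|_*/|x|$, because $\mathbb E|\sum_jg_ja_j|^2=\sum_j|a_j|^2$. Hence $D$ is the least value of $\kappa$ over Euclidean scores.

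**Proposition 2** (Kwapień [17] and John; see [18]). For every norm on $\mathbb R^d$, $D\le T_2C_2$ and $D\le\sqrt d$.

## 4 Importance Sampling in a General Norm

A data set is a list $X=(x_1,\dots,x_n)$ of nonzero vectors. We consider
$$\min_{w\in W}P(w):=\frac1n\sum_{i=1}^n\ell_i(\langle x_i,w\rangle)+\lambda r(w),$$
where each $\ell_i$ is convex and 1-Lipschitz, $r$ is convex and continuous, and $\lambda\ge0$. The $i$-th loss is then $L_i$-Lipschitz in $w$, with $L_i=\|x_i\|_*$. Let $w^*$ be a minimizer.

Let $p$ be a distribution with positive entries. A *$p$-method* knows $X$ and $\lambda r$. It draws $i_1,\dots,i_T$ independently from $p$, is told the functions $\ell_{i_t}$, and returns some $\hat w\in W$. It may be randomized, and its computation is unrestricted. Define the minimax error
$$\mathcal E_T(X,p)=\inf_{p\text{-methods}}\ \sup_{\ell_1,\dots,\ell_n,\,\lambda r}\ \mathbb E\,P(\hat w)-P(w^*).$$

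### 4.1 Stochastic Optimization with a Given Distribution

To compare two distributions, we need the complexity of each up to an absolute constant. Put
$$z_i=\frac{x_i}{np_i},\qquad\Sigma_p=\sum_ip_iz_iz_i^\top,\qquad\sigma(p)=\gamma(\Sigma_p),\qquad h(p)=\max_iz_i^\top\Sigma_p^+z_i,$$
where $\Sigma_p^+$ is the pseudoinverse. We will show that $\mathcal E_T$ is of order $\sigma(p)/\sqrt T$.

#### 4.1.1 Algorithm

We use dual averaging with a mirror map built from $p$. Let $\zeta$ equal $\pm2z_i$ with probability $p_i/2$ for each sign and each $i$. Let $S_k$ be the sum of $k$ independent copies of $\zeta$. Let $Z=S_N$, where $N$ is independent and uniform on $\{0,\dots,T-1\}$. Define
$$H_t(\theta)=\max_{w\in W}\ \langle\theta,w\rangle-t\lambda r(w),$$
and let $w_t(\theta)$ be a maximizer.

> **Algorithm 1.** Set $\theta^0=0$. For $t=1,\dots,T$:
> 1. Set $w^t=\mathbb E_Z\,w_t(\theta^{t-1}+Z)$.
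> 2. Draw $i_t\sim p$ and set $v^t=\ell_{i_t}'(\langle x_{i_t},w^t\rangle)\,z_{i_t}$, using any subgradient.
> 3. Set $\theta^t=\theta^{t-1}-v^t$.
>
> Return $\hat w=\frac1T\sum_tw^t$.

Step 1 does not access the losses, so each iteration uses one stochastic subgradient.

#### 4.1.2 Analysis

**Theorem 1.** If $T\ge h(p)\ln(2d)$, then Algorithm 1 satisfies $\mathbb EP(\hat w)-P(w^*)\le9\sigma(p)/\sqrt T$.

*Proof.* Let $\Phi_t(\theta)=\mathbb E_ZH_t(\theta+Z)$. Condition on the first $t-1$ draws and write $\theta=\theta^{t-1}$. Since $w^t\in\partial\Phi_t(\theta)$, the function
$$B(v)=\Phi_t(\theta+v)-\Phi_t(\theta)-\langle v,w^t\rangle$$
is convex and nonnegative, with $B(0)=0$. Hence $B(az)\le\frac12[B(2z)+B(-2z)]$ whenever $|a|\le1$. Averaging over $i_t$ gives
$$\mathbb EB(-v^t)\le\mathbb E\Phi_t(\theta+\zeta)-\Phi_t(\theta)=\frac{\mathbb EH_t(\theta+S_T)-H_t(\theta)}T\le\frac{\mathbb E\|S_T\|_*}T.$$
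The equality is a telescoping sum over the values of $N$. The last step holds because $H_t$ is 1-Lipschitz for $\|\cdot\|_*$.

Next, $H_t\le H_{t-1}-\lambda r\circ w_t$ pointwise. Jensen's inequality therefore gives $\Phi_t(\theta)\le\Phi_{t-1}(\theta)-\lambda r(w^t)$. Combining the two estimates,
$$\mathbb E\big[\Phi_t(\theta^t)-\Phi_{t-1}(\theta^{t-1})+\langle v^t,w^t\rangle+\lambda r(w^t)\big]\le\mathbb E\|S_T\|_*/T.$$
We have $\Phi_0(0)=\mathbb E\|Z\|_*\le\mathbb E\|S_T\|_*$. Since $\mathbb EZ=0$, we also have $\Phi_T(\theta^T)\ge\langle\theta^T,w^*\rangle-T\lambda r(w^*)$. Summing over $t$ yields
$$\mathbb E\sum_t\big[\langle v^t,w^t-w^*\rangle+\lambda r(w^t)-\lambda r(w^*)\big]\le2\,\mathbb E\|S_T\|_*.$$
The conditional mean of $v^t$ is a subgradient of the average loss at $w^t$, so the left side is at least $T(\mathbb EP(\hat w)-P(w^*))$. By Proposition 1(c) and Lemma 1 in the Appendix, the right side is at most $4\sqrt{e\pi/2}\,\sqrt T\sigma(p)\le9\sqrt T\sigma(p)$. ∎

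**Theorem 2.** If $h(p)\ln(2d)\le T\le10^{-6}/\max_ip_i$, then
$$\mathcal E_T(X,p)\ge\frac{\sigma(p)}{100\sqrt T}.$$
This holds already for $r=0$ and the losses $\ell_i(a)=1-y_ia$ with $y_i\in\{\pm1\}$.

*Proof.* Write $\Sigma=\Sigma_p$, $\sigma=\sigma(p)$ and $\delta=1/(20\sqrt T)$. For these losses the error is $\|m\|_*-\langle m,\hat w\rangle$, where $m=\sum_ip_iy_iz_i$.

Draw $G\sim N(0,\Sigma)$. Put $b_i=\delta z_i^\top\Sigma^+G$, and let $\bar b_i$ be the projection of $b_i$ onto $[-\frac12,\frac12]$. Given $G$, draw the labels once and independently, with $\mathbb E[y_i\mid G]=\bar b_i$. Since $\sum_ip_ib_iz_i=\delta G$, we have
$$m=\delta G+R_1+R_2,\qquad R_1=\sum_ip_i(\bar b_i-b_i)z_i,\qquad R_2=\sum_ip_i(y_i-\bar b_i)z_i.$$

We first bound the remainders. The variance $\nu_i$ of $b_i$ satisfies $\nu_i\le1/(400\ln(2d))$ and $\sum_ip_i\nu_i\le\delta^2d$. The density $\varphi$ of $b_i$ obeys $\varphi(a+\frac12)\le e^{-1/(8\nu_i)}\varphi(a)$ for $a\ge0$. Thus
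$$\mathbb E(\bar b_i-b_i)^2\le\nu_ie^{-1/(8\nu_i)}\le\nu_i(2d)^{-50}.$$
By Cauchy–Schwarz and Proposition 1(b), $\|R_1\|_*\le\sigma(\sum_ip_i(\bar b_i-b_i)^2)^{1/2}$. Hence $\mathbb E\|R_1\|_*\le2^{-25}\delta\sigma$. Proposition 1(c) with $b=3/2$ gives
$$\mathbb E\|R_2\|_*\le2\gamma\Big(\sum_ip_i^2z_iz_i^\top\Big)\le2\sigma\sqrt{\max_ip_i}\le0.002\,\sigma/\sqrt T.$$

We now bound the correlation between $G$ and $\hat w$. Condition on the sampled indices and on the random seed of the method. Let $I$ be the set of distinct sampled indices, so that $\hat w$ is a function of $(y_i)_{i\in I}$. The likelihood of these labels is $\Lambda=\prod_{i\in I}(1+y_i\bar b_i)/2$, which is Lipschitz in $G$. For each fixed label vector, Gaussian integration by parts gives
$$\mathbb E_G[G\Lambda]=\mathbb E_G[\Sigma\nabla\Lambda]=\delta\,\mathbb E_G\Big[\Lambda\sum_{i\in I}\xi_iz_i\Big],\qquad\xi_i=\frac{y_i\mathbf 1\{|b_i|<1/2\}}{1+y_i\bar b_i}.$$
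Take the inner product with $\hat w\in W$ and sum over the label vectors. This yields $\mathbb E\langle G,\hat w\rangle\le\delta\,\mathbb E\|\sum_{i\in I}\xi_iz_i\|_*$.

Given $G$ and $I$, the $\xi_i$ are independent, centered and bounded by $2$. Removing the conditioning and applying Proposition 1(a), (c) and Lemma 1, we obtain
$$\mathbb E\langle G,\hat w\rangle\le2\delta\sqrt{e\pi/2}\,\sqrt T\sigma\le0.21\sigma.$$

Finally, $\mathbb E\|G\|_*\ge\sigma/2$. The error averaged over the labels is therefore at least
$$(0.5-0.21)\,\delta\sigma-2\mathbb E\|R_1\|_*-2\mathbb E\|R_2\|_*\ge\frac{\sigma}{100\sqrt T}.$$
Some fixed labeling has at least this expected error. ∎

The upper limit on $T$ says that the data set is much larger than the sample. Some limit is necessary, since a method that has seen every loss makes no error. To express the large-data regime, let $X^{(k)}$ contain $k$ copies of each $x_i$, each with its own loss and with probability $p_i^{(k)}=p_i/k$. Let $N_\epsilon(X,p)$ be the least $T$ such that $\mathcal E_T(X^{(k)},p^{(k)})\le\epsilon$ for all $k$.

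**Corollary 1.** For every $X$ and $p$, and all sufficiently small $\epsilon$,
$$10^{-4}\,\sigma(p)^2/\epsilon^2\le N_\epsilon(X,p)\le82\,\sigma(p)^2/\epsilon^2.$$

*Proof.* Replication preserves $\sigma(p)$ and $h(p)$ and divides $\max_ip_i$ by $k$. So for $T\ge T_0=\lceil h(p)\ln(2d)\rceil$, the quantity $\sup_k\mathcal E_T$ lies between $\sigma(p)/(100\sqrt T)$ and $9\sigma(p)/\sqrt T$. It is nonincreasing in $T$. The claim follows for $\epsilon<\sigma(p)/(100\sqrt{T_0})$. ∎

**Remark.** Each ratio $\sigma(p)^2/\sigma(q)^2$ below is thus a ratio of minimax iteration counts, up to an absolute factor. For the norm $\|\cdot\|_2$, $\sigma(p)^2$ equals the quantity $n^{-2}\sum_iL_i^2/p_i$ minimized in [1]. In other norms it also depends on the directions of the $x_i$.

### 4.2 Sampling Proportional to the Lipschitz Constants

Let $u$ be the uniform distribution, let $p^L_i\propto L_i$, and let $\rho(X)=n\sum_iL_i^2/(\sum_iL_i)^2$. In this subsection the score is $\|\cdot\|_*$, so $\hat x_i=x_i/L_i$. With $\bar L=\frac1n\sum_iL_i$, we have
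$$\Sigma_u=\frac1n\sum_iL_i^2\,\hat x_i\hat x_i^\top,\qquad\Sigma_{p^L}=\frac{\bar L}n\sum_iL_i\,\hat x_i\hat x_i^\top.\tag{3}$$

**Theorem 3.** For every norm and every $\rho\ge1$,
$$\frac1{14}\min\Big\{\frac{\kappa_*}{\sqrt\rho},\frac{\kappa_*^2}\rho\Big\}\ \le\ \sup_{X:\,\rho(X)\ge\rho}\frac{\sigma(p^L)^2}{\sigma(u)^2}\ \le\ \min\Big\{\frac{4\kappa_*}{\sqrt\rho},\frac{\kappa_*^2}\rho\Big\}.$$
In particular, the worst slowdown over all data sets lies between $\kappa_*/14$ and $4\kappa_*$.

*Proof.* For the upper bound we may take $\rho=\rho(X)$ and rescale so that $\bar L=1$. By (1) and (3), $\sigma(u)\ge\beta_-\sqrt\rho$ and $\sigma(p^L)\le\beta_+$. This gives the bound $\kappa_*^2/\rho$.

Now let $t=\sqrt\rho/\kappa_*$. The terms of $\Sigma_{p^L}$ with $L_i\ge t$ sum to at most $\Sigma_u/t$. The other terms have total weight at most $t$. By Proposition 1(a) and (1),
$$\sigma(p^L)\le\frac{\sigma(u)}{\sqrt t}+\beta_+\sqrt t\le\frac{2\sigma(u)}{\sqrt t},$$
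where we used $\beta_+t=\beta_-\sqrt\rho\le\sigma(u)$. This gives the bound $4\kappa_*/\sqrt\rho$.

For the lower bound, we combine short vectors whose noise accumulates as fast as possible with long vectors whose noise accumulates as slowly as possible. For a finite list $A$ of $\|\cdot\|_*$-unit vectors, let $\Sigma_A=|A|^{-1}\sum_{a\in A}aa^\top$. Such matrices are dense in $\mathcal C_s$. So we can choose lists $A$ and $B$, with $b_+=\gamma(\Sigma_A)$ and $b_-=\gamma(\Sigma_B)$, such that $K=b_+/b_-$ is arbitrarily close to $\kappa_*$.

Set $\nu=1/\lceil4\rho\rceil$ and $t=\min\{1,\sqrt\rho/K\}$. Let a fraction $1-\nu$ of $X$ consist of copies of the list $tA$, and a fraction $\nu$ of copies of $\nu^{-1}B$. Then $1\le\bar L\le2$ and $\frac1n\sum_iL_i^2\ge1/\nu\ge4\rho$, so $\rho(X)\ge\rho$. By (3),
$$\Sigma_u=(1-\nu)t^2\Sigma_A+\nu^{-1}\Sigma_B,\qquad\Sigma_{p^L}\succeq\tfrac34\,t\,\Sigma_A.$$
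Since $\nu^{-1}\le5\rho$ and $tb_+\le\sqrt\rho\,b_-$, we get $\sigma(u)\le(1+\sqrt5)\sqrt\rho\,b_-$. Therefore
$$\frac{\sigma(p^L)^2}{\sigma(u)^2}\ge\frac{3}{4(1+\sqrt5)^2}\cdot\frac{tK^2}\rho\ge\frac1{14}\min\Big\{\frac{K}{\sqrt\rho},\frac{K^2}\rho\Big\}.$$
Letting $K\to\kappa_*$ finishes the proof. ∎

**Remark.** The distribution $p^L$ appears in [1] as a relaxation of sampling by the current gradient norms. For the losses in Theorem 2, the gradient of the $i$-th loss is $-y_ix_i$ at every point, so the two rules coincide. Computing all gradient norms exactly at every step therefore does not remove the slowdown.

If the $\ell_i$ are also 1-smooth, then the $i$-th loss is $L_i^2$-smooth, and [1] proposes $p_i\propto L_i^2$. Theorems 1 and 2 both apply to this smaller class of losses. The next result covers that choice and all smaller powers.

**Theorem 4.** Let $0<a\le2$ and $p_i\propto L_i^a$. Then
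$$\kappa_*^a/8\le\sup_X\sigma(p)^2/\sigma(u)^2\le4\kappa_*^a.$$

*Proof.* Rescale so that $\frac1n\sum_iL_i^2=1$. Then $\sigma(u)\ge\beta_-$ and $\frac1n\sum_iL_i^a\le1$, so $\Sigma_p\preceq\frac1n\sum_iL_i^{2-a}\hat x_i\hat x_i^\top$. The terms with $L_i\ge1/\kappa_*$ sum to at most $\kappa_*^a\Sigma_u$. The others have total weight at most $\kappa_*^{a-2}$. Hence
$$\sigma(p)\le\kappa_*^{a/2}\sigma(u)+\beta_+\kappa_*^{a/2-1}\le2\kappa_*^{a/2}\sigma(u).$$

For the lower bound, take $A$, $B$ and $K$ as in the previous proof. Let half of $X$ consist of copies of $K^{-1}A$ and half of copies of $B$. Then $\sigma(u)\le\sqrt2\,b_-$. On the first half $np_i=2/(1+K^a)$, so $\sigma(p)^2\ge(1+K^a)b_-^2/4$. Let $K\to\kappa_*$. ∎

### 4.3 Sampling Proportional to an Arbitrary Score

We now ask whether another function of the example would work better than its dual norm. For a score $s$, let $p^s_i\propto s(x_i)$ and define
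$$\operatorname{Price}(s)=\sup_{X,\,q}\frac{\sigma(p^s)^2}{\sigma(q)^2},$$
where $q$ ranges over all positive distributions on the examples of $X$.

**Theorem 5.** For every norm and every score $s$,
$$\kappa(s)/8\le\operatorname{Price}(s)\le4\kappa(s).$$

*Proof.* Write $p=p^s$, $\kappa=\kappa(s)$ and $\bar s=\frac1n\sum_is(x_i)$. Since $x_i/n=\bar sp_i\hat x_i$,
$$\Sigma_q=\bar s^2\sum_i\frac{p_i^2}{q_i}\,\hat x_i\hat x_i^\top.\tag{4}$$

Suppose $\kappa<\infty$. Because $\sum_ip_i^2/q_i\ge1$, we have $\sigma(q)\ge\bar s\beta_-$. The terms of $\Sigma_p$ with $p_i\ge q_i/\kappa$ sum to at most $\kappa\Sigma_q$. The remaining indices have total $p$-mass at most $1/\kappa$. Thus
$$\sigma(p)\le\sqrt\kappa\,\sigma(q)+\bar s\beta_+/\sqrt\kappa\le2\sqrt\kappa\,\sigma(q).$$

For the lower bound, take any $\Sigma_A,\Sigma_B\in\mathcal C_s$. Put $b_+=\gamma(\Sigma_A)$, $b_-=\gamma(\Sigma_B)$ and $\alpha=b_-/(b_++b_-)$.

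Repeating a vector $x$ about $Mc/s(x)$ times gives its copies a total score of about $Mc$. So, as $M\to\infty$, we can form data sets consisting of two groups $A$ and $B$ with
$$p(A)\to\alpha,\qquad\sum_{i\in A}p_i\hat x_i\hat x_i^\top\to\alpha\Sigma_A,\qquad\sum_{i\in B}p_i\hat x_i\hat x_i^\top\to(1-\alpha)\Sigma_B.$$
Let $q$ give mass $1/2$ to each group and be proportional to $p$ within each group. By (4), in the limit,
$$\sigma(p)/\bar s\ge\sqrt\alpha\,b_+,\qquad\sigma(q)/\bar s\le\sqrt2\,\big(\alpha b_++(1-\alpha)b_-\big)=2\sqrt2\,\alpha b_+.$$
Hence $\operatorname{Price}(s)\ge1/(8\alpha)\ge b_+/(8b_-)$. Take the supremum over $\Sigma_A$ and $\Sigma_B$. ∎

**Corollary 2.** Over data sets with $L_1=\dots=L_n=1$ and all $q$, the supremum of $\sigma(u)^2/\sigma(q)^2$ lies between $\kappa_*/8$ and $4\kappa_*$.

*Proof.* Apply Theorem 5 with $s=\|\cdot\|_*$. Its construction can be carried out with unit vectors, and then $p^s=u$. ∎

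**Remark.** Non-uniform sampling can therefore gain a factor $\Theta(\kappa_*)$ on normalized data, where the bound of [1] predicts no gain. It also follows that every rule giving equal probabilities to equal Lipschitz constants has price at least $\kappa_*/8$. This includes tempering, clipping, and mixing with the uniform distribution.

By Theorem 5, finding the best score amounts to minimizing $\kappa(s)$. The minimum has an intrinsic description.

**Definition 5.** Let $\tau$ be the least constant such that every finite array $(a_{jk})$ of vectors satisfies
$$\sum_j\mathbb E\Big\|\sum_kg_ka_{jk}\Big\|_*^2\le\tau^2\sum_k\mathbb E\Big\|\sum_jg_ja_{jk}\Big\|_*^2.\tag{5}$$

**Theorem 6.** For every norm, $\min_s\kappa(s)=\tau$, and the minimum is attained by a score that is itself a norm. Consequently,
$$\tau/8\le\inf_s\operatorname{Price}(s)\le4\tau.$$

*Proof.* We first show that any score with $\kappa(s)<\infty$ can be replaced by a norm. The set $Y=\{x/s(x):x\ne0\}$ meets every ray. It is bounded, because $\|y\|_*\le\beta_+(s)$ on $Y$. Let $s'$ be the norm whose unit ball is the closed convex hull of $Y\cup(-Y)$.

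For fixed weights $c_j$, the quantity $\mathbb E\|\sum_jg_j\sqrt{c_j}\,y_j\|_*^2$ is continuous, convex and even in each $y_j$. Hence $\beta_+(s')\le\beta_+(s)$. Every $s'$-unit vector has the form $cy$ with $y\in Y$ and $c\ge1$, so $\beta_-(s')\ge\beta_-(s)$. Thus $\kappa(s')\le\kappa(s)$.

When $s$ is a norm, apply the upper bound of (2) to each row of an array and the lower bound to each column. This proves (5) with constant $\kappa(s)$. Therefore $\tau$ is finite, and $\tau\le\kappa(s)$ for every score.

It remains to construct a score with $\kappa(s)\le\tau$. Fix finitely many points $y_l$ on the unit sphere $\mathbb S$ of $\|\cdot\|_*$, indexed by $l\in\mathbb Z_m$. For $\mu\in\mathbb R_+^m$, let $\Gamma(\mu)=\gamma(\sum_l\mu_ly_ly_l^\top)^2$. We claim that any two finite decompositions $\mu=\sum_j\mu^j=\sum_k\nu^k$ into nonnegative vectors satisfy
$$\sum_j\Gamma(\mu^j)\le\tau^2\sum_k\Gamma(\nu^k).\tag{6}$$

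To see this, let $\omega_l^{jk}=\mu^j_l\nu^k_l/\mu_l$, with $0/0=0$. Form an array with rows $(j,e)$ and columns $(k,f)$, where $e,f\in\mathbb Z_m$, whose entries are $(\omega^{jk}_{e+f})^{1/2}y_{e+f}$. The Gaussian sum along row $(j,e)$ has covariance $\sum_l\mu_l^jy_ly_l^\top$. The sum along column $(k,f)$ has covariance $\sum_l\nu_l^ky_ly_l^\top$. So (5) for this array is (6) multiplied by $m$.

Let $\underline\Gamma(\mu)$ and $\overline\Gamma(\mu)$ be the infimum and supremum of $\sum_j\Gamma(\mu^j)$ over the decompositions of $\mu$. Both are positively homogeneous, $\underline\Gamma$ is convex, and $\overline\Gamma$ is concave. By (6), $\tau^{-2}\overline\Gamma\le\underline\Gamma$, and both are finite on $\mathbb R_+^m$, which has nonempty interior. By the Fenchel sandwich theorem, some affine function lies between $\tau^{-2}\overline\Gamma$ and $\underline\Gamma$. It vanishes at $0$, so it has the form $\sum_lc(y_l)\mu_l$. Since $\underline\Gamma\le\Gamma\le\overline\Gamma$,
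$$\sum_lc(y_l)\mu_l\le\Gamma(\mu)\le\tau^2\sum_lc(y_l)\mu_l\qquad\text{for all }\mu\ge0.\tag{7}$$

Taking $\mu$ to be a coordinate vector shows that $c(y_l)\in[\tau^{-2},1]$. For each finite subset of $\mathbb S$, the functions satisfying (7) thus form a nonempty closed subset of the compact space $[\tau^{-2},1]^{\mathbb S}$. These subsets have the finite intersection property. So one function $c$ satisfies (7) on all finite subsets.

Set $s(x)=\|x\|_*\,c(x/\|x\|_*)^{1/2}$. By (7), $1\le\gamma\le\tau$ on $\mathcal C_s$, so $\kappa(s)\le\tau$. The first step turns $s$ into a norm. The bounds on the price follow from Theorem 5. ∎

**Corollary 3.** The best score, the best Euclidean score and the dual norm have prices $\Theta(\tau)$, $\Theta(D)$ and $\Theta(\kappa_*)$, respectively. Moreover,
$$\max\{T_2,C_2\}\le\tau\le D\le\kappa_*\le\tau^2\le d.\tag{8}$$

*Proof.* The prices follow from Theorems 5 and 6. Arrays with one row give $\tau\ge T_2$, and arrays with one column give $\tau\ge C_2$. Hence $\kappa_*\le\tau^2$. Theorem 6 gives $\tau\le D$, and Proposition 2 gives the rest. ∎

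**Remark.** A family of norms therefore admits scores of bounded price exactly when its distances $D$ are bounded. Also, the best Euclidean score has price at most $4\sqrt d$, and at most $32$ times the price of the dual norm.

## 5 Applications

In this section $d,m\ge2$, and $e_j$ and $e_{jk}$ denote coordinate vectors and matrix units. We use the standard estimate $\mathbb E\max_{j\le m}\xi_j^2=O(\ln m)$ for centered Gaussian variables of variance at most one. It is sharp for independent standard ones.

### 5.1 Hinge Loss with an $\ell_1$ Constraint

Let $W$ be the $\ell_1$ ball and let $r=0$. Let half of the examples equal $e_1/\sqrt d$, and divide the other half evenly among $e_1,\dots,e_d$. On $W$ the hinge loss agrees with the losses of Theorem 2. Here $\rho(X)\to2$ as $d\to\infty$, so the bound of [1] predicts that importance sampling is about twice as fast.

By (3), $\sigma(p^L)^2\ge1/(4\sqrt d)$. The copies of each distinct vector have total probability at least $1/(2d)$, which implies $h(p^L)\le2d$. Also $\max_ip_i^L\le2/n$. Hence, for $2d\ln(2d)\le T\le10^{-6}n/2$, every $p^L$-method has expected error at least
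$$\frac1{200\,d^{1/4}\sqrt T}$$
on some labeling.

Under uniform sampling, each coordinate of the stochastic gradient is bounded by $1$ and has second moment at most $1/d$. Run ordinary entropic mirror descent on the $2d$ vertices of $W$. With step size $\eta\le1$, weights $\pi^t$ and loss vectors $v^t\in[-1,1]^{2d}$, its regret is at most $\ln(2d)/\eta+\eta\sum_{t,j}\pi^t_j(v^t_j)^2$ [19, Theorem 2.22]. With $\eta=\sqrt{d\ln(2d)/T}$, the averaged iterate has expected error at most
$$2\sqrt{\frac{\ln(2d)}{dT}}$$
on every labeling. On this data set, importance sampling therefore needs $\Omega(\sqrt d/\ln d)$ times as many iterations as the standard algorithm with uniform sampling.

### 5.2 $\ell_p$ and Nuclear Norm Constraints

Let $W$ be the $\ell_p$ ball, with conjugate exponent $p'$. It is classical [18] that $D=d^{|1/2-1/p|}$, that $C_2=O(1)$ for $p'\le2$, and that $T_2=O(\sqrt{\min\{p',\ln d\}})$ for $p'\ge2$. Write $\omega=\min\{T_2,C_2\}$. Then (8) gives
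$$D/\omega\le\tau\le D\le\kappa_*\le\omega D.$$
For fixed $p>1$, both the worst slowdown and the price of the best score are $\Theta(d^{|1/2-1/p|})$. For $p=1$, the worst slowdown is $\Omega(\sqrt d)$, and it is $\Omega(d)$ for sampling by smoothness constants.

Now let $W$ be the nuclear norm ball of $m\times m$ matrices, so that $\|\cdot\|_*$ is the operator norm. The Frobenius norm shows that $D\le\sqrt m$. The $m^2$ matrix units show that $C_2=\Omega(\sqrt m)$, because a standard Gaussian matrix has expected squared operator norm $O(m)$. Finally $T_2=\Theta(\sqrt{\ln m})$: the upper bound is the noncommutative Khintchine inequality [20, Chapter 4], and the diagonal sign matrices give the lower bound. Thus the operator norm score has price $\Theta(\sqrt{m\ln m})$, while the Frobenius score has the optimal price $\Theta(\sqrt m)$.

### 5.3 Constraints for Which the Dual Norm Is Far from the Best Score

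Let $d=2m$, and let $W$ be the product of an $\ell_1$ ball and a cube. Then $\|(x',x'')\|_*=\|x'\|_\infty+\|x''\|_1$. The coordinate vectors of the first block give $C_2=\Omega(\sqrt{m/\ln m})$, and those of the second give $T_2=\Omega(\sqrt m)$. Sampling by Lipschitz constants can therefore be $\Omega(d/\sqrt{\ln d})$ times slower than uniform sampling. This nearly matches the general limit $O(d)$, whereas a Euclidean score has price $O(\sqrt d)$.

Euclidean scores can also be far from optimal. Let $d$ be a power of two, and let $F$ be an orthogonal matrix with entries $\pm d^{-1/2}$ and rows $f_j$. Define
$$\|x\|_*=d^{-1/2}\|x\|_1+d^{1/4}\|Fx\|_\infty,\qquad s(x)=d^{-1/2}\|x\|_1+d^{-1/4}\|x\|_2.$$

**Proposition 3.** For this norm, $\kappa_*\ge D\ge\sqrt d/2$, while $\tau\le\kappa(s)=O(d^{1/4}\sqrt{\ln d})$.

*Proof.* Every Euclidean norm satisfies $\sum_j|e_j|^2=\sum_j|f_j|^2$. Since $\|e_j\|_*\le2d^{-1/4}$ and $\|f_j\|_*\ge d^{1/4}$, we get $D\ge\sqrt d/2$.

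Now let $G=\sum_jg_ja_j$ with $\sum_js(a_j)^2=1$, and write $\gamma^2=\mathbb E\|G\|_*^2$. We have $\mathbb E\|G\|_1^2/d\le\mathbb E\|G\|_2^2\le\sqrt d$. Each coordinate of $FG$ has variance at most $\sum_j\|a_j\|_1^2/d\le1$. Hence $\gamma=O(d^{1/4}\sqrt{\ln d})$.

In the other direction, $\|x\|_*\ge d^{-1/4}\|x\|_2$ gives $\gamma\ge d^{-1/4}(\sum_j\|a_j\|_2^2)^{1/2}$. Minkowski's inequality gives
$$\gamma\ge\frac{\mathbb E\|G\|_1}{\sqrt d}=\sqrt{\frac2{\pi d}}\sum_l\Big(\sum_j(a_j)_l^2\Big)^{1/2}\ge\sqrt{\frac2{\pi d}}\Big(\sum_j\|a_j\|_1^2\Big)^{1/2}.$$
By the triangle inequality, $1\le(1+\sqrt{\pi/2})\gamma$. The bound on $\kappa(s)$ follows from (2). ∎

**Remark.** By (8), this norm has $T_2$, $C_2$ and $\tau$ of order $d^{1/4}$, and $D$ of order $\sqrt d$, up to logarithms. Compare it with $\|x\|_*=\sum_k\max_j|x_{jk}|$ on $m\times m$ matrices, where $d=m^2$. That norm is within a factor $\sqrt m$ of both $\ell_2^m(\ell_\infty^m)$ and $\ell_1^m(\ell_2^m)$, so $T_2=O(\sqrt{m\ln m})$ and $C_2=O(\sqrt m)$. Yet the array $a_{jk}=e_{jk}$ gives $\tau=\Omega(m/\sqrt{\ln m})$. The two norms have the same $T_2$, $C_2$ and $D$ up to logarithms, but their best scores have prices of order $d^{1/4}$ and $d^{1/2}$.

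## 6 Conclusion

We determined, in every norm, how much sampling by gradient norms can slow down the stochastic optimization of linear predictors. The factor is $\Theta(T_2C_2)$, whether the comparison is with uniform sampling or with the best distribution. The best per-example score has price $\Theta(\tau)$, and it need be neither the dual norm nor a Euclidean norm. To do better, a sampling rule must use information about the other examples beyond a normalizing constant.

These results count sampled examples and concern data sets much larger than the number of iterations. We have not optimized the constants. For a general norm, we do not claim that Algorithm 1 or the best score can be computed efficiently.

## Appendix

*Proof of Proposition 1.* (a) Write the Gaussian vector with the larger covariance as a sum of two independent ones. Jensen's inequality gives monotonicity, and Minkowski's inequality gives subadditivity.

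(b) Let $v^2=\max_{w\in W}w^\top\Sigma w$. Since $|\langle G,w\rangle|\le\|G\|_*$ on $W$, we have $v\le\gamma(\Sigma)$ and $v\le\sqrt{\pi/2}\,\mathbb E\|G\|_*$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|G\|_*\le v^2$. Hence $\gamma(\Sigma)^2\le(1+\pi/2)(\mathbb E\|G\|_*)^2$.

(c) For convex $\phi$, we have $\mathbb E\phi(\xi_j)\le\frac12[\phi(b)+\phi(-b)]\le\mathbb E\phi(b\sqrt{\pi/2}\,g_j)$. The second step is Jensen's inequality given the sign of $g_j$. Replace the variables one at a time. ∎

**Lemma 1.** Let $i_1,\dots,i_T$ be independent draws from $p$, with $T\ge h(p)\ln(2d)$. Then
$$\mathbb E\,\gamma\Big(\sum_tz_{i_t}z_{i_t}^\top\Big)\le\sqrt{eT}\,\sigma(p).$$

*Proof.* We use the matrix Chernoff bound [20, Theorem 5.1.1]. For independent $d\times d$ matrices with $0\preceq Y_t\preceq hI$, it gives
$$\mathbb E\lambda_{\max}\Big(\sum_tY_t\Big)\le(e-1)\,\lambda_{\max}\Big(\sum_t\mathbb EY_t\Big)+h\ln d.$$
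Take $Y_t=(\Sigma_p^+)^{1/2}z_{i_t}z_{i_t}^\top(\Sigma_p^+)^{1/2}$ and $M=\lambda_{\max}(\sum_tY_t)$. Then $\mathbb EM\le eT$. Every $z_i$ lies in the range of $\Sigma_p$, so $\sum_tz_{i_t}z_{i_t}^\top\preceq M\Sigma_p$. Proposition 1(a) and Jensen's inequality finish the proof. ∎
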